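# Polynomial-time approximation of globally optimal free-knot splines for gridded functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares splines with free knots are defined by a non-convex minimisation. For quadratic and higher degrees, no algorithm seems to be known that combines a global guarantee with a running time polynomial in the number of knots. Fix the order $r\ge3$, and let the observation points be multiples of $1/N$ in $[0,1]$. We show that the global minimum can be approached, to within $\varepsilon$ times the total sum of squares, in time polynomial in $N$ and $1/\varepsilon$. This holds for any number of real knots, with no restriction on their spacing or on the coefficients. It rests on a structural theorem: a spline that is bounded on the grid can be approximated there by one with polynomially bounded coefficients and no more knots.

For independent measurement errors with bounded densities, the fitted values of the global estimator are found to within $\varepsilon$ with probability $1-\alpha$. The time is then also polynomial in $1/\alpha$, the number of curves, the magnitude of the data and the density bound. Under the same assumptions, the best suitably separated knots are computed to $b$ bits in time polynomial in $b$, and the best knots at grid points at least $r$ steps apart are found exactly. An approximation result is also given for variance components, when the covariance is close to a matrix of fixed rank plus a multiple of the identity.

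*Key words and phrases:* Dynamic programming; Functional data analysis; Knot selection; Smoothed analysis; Variance components.

## 1 Introduction

The mean of a sample of curves often has a few sharp features separated by long smooth stretches. A regression spline describes such a function economically, provided that its knots are well placed. Gervini (2006) proposed to choose them by least squares from the pooled sample, and to treat each variance component similarly. His limit theory and confidence bands concern the global minimiser, while his estimates come from a stepwise search. He points out that no algorithm is guaranteed to reach the minimiser.

This gap is as old as the method. The criterion can have many local minima (Jupp, 1978), so the local searches used since de Boor and Rice (1968) may miss the optimum; see Hansen and Kooperberg (2002) for stepwise and stochastic searches. Global methods have been proposed by Beliakov (2004), Cromme, Kunath and Krebs (2017) and Mohr, Coblenz and Kirst (2023), without running-time bounds polynomial in the number of knots.

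More is known when the pieces are only weakly coupled. Discontinuous pieces can be fitted by dynamic programming (Bellman, 1961). For continuous linear splines, Aronov et al. (2006) give a fully polynomial approximation scheme with relative error, and Fearnhead, Maidstone and Letchford (2019) give an exact pruned search for knots at grid points. Shen, Han and Han (2020, Remark 2.6) leave efficient computation for smoother splines open, even for knots at grid points. We know of no polynomial-time guarantee for cubic splines, the usual choice in practice.

This article gives such guarantees for every fixed order $r\ge3$, when the observation points are multiples of $1/N$. For arbitrary data we approximate the minimum with an additive error. For data with independent errors of bounded density we approximate the estimator itself, with high probability. No assumption is made on the shape of the mean, or on the uniqueness of its best spline approximation.

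The search is a dynamic program over rounded knots and coefficients, an idea that goes back to Bellman and Roth (1969) for broken lines. The difficulty is to prove that polynomially many candidate values suffice. Knots can coalesce, and a spline can be enormous between the points where it is observed. Bounding the coefficients in advance might therefore exclude every good fit. Our main theorem shows that a polynomial bound does not. The closest earlier result is the boundedness lemma of Cromme and Kunath (2017) for linear splines. They replace parts of the graph by straight lines, which cannot be done when derivatives must be continuous. For cubic splines the coefficients must sometimes diverge, like the exploding weights of neural networks (Petersen, Raslan and Voigtlaender, 2021), so the question is how fast.

The results concern what is computable in polynomial time. The exponents depend only on $r$, but they are large and we do not evaluate them. The algorithms are not offered as practical substitutes for stepwise search.

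Section 2 contains the structural theorem and the algorithms. Section 3 treats noisy data. All proofs are in the Appendix.

## 2 Global free-knot spline estimation

### 2.1 Estimation of the mean

The data are vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$, recorded at $0=t_1<\dots<t_m=1$. Throughout, **the order $r\ge3$ is fixed and every $t_j$ is a multiple of $1/N$**, for an integer $N\ge2$. An equispaced grid has $N=m-1$. The letter $C$ denotes constants that depend only on $r$ and may change from line to line. Unmarked norms are Euclidean, and the norm of a polynomial is that of its coefficient vector.

For $p\le m$, let $\mathcal S_{r,p}$ consist of the functions

$$
s(t)=P_0(t)+\sum_{i=1}^k a_i(t-\tau_i)_+^{r-1},\qquad k\le p,\quad 0\le\tau_1\le\dots\le\tau_k\le1, \tag{1}
$$

where $P_0$ is a polynomial of degree less than $r$. Allowing equal knots, or knots at the end points, adds no new functions. Write $\mathbf s=(s(t_1),\dots,s(t_m))^\top$, and define the *size* of the expression (1) by

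$$
|s|=\|P_0\|+\sum_i|a_i| .
$$

Let $F_p\subset\mathbb R^m$ be the closure of $\{\mathbf s:s\in\mathcal S_{r,p}\}$. This cone includes all limits produced by coalescing knots. Since $\sum_i\|\mathbf x_i-\mathbf v\|^2$ differs from $n\|\bar{\mathbf x}-\mathbf v\|^2$ by a constant, the global estimator of the mean is

$$
\hat{\boldsymbol\mu}\in\operatorname*{argmin}_{\mathbf v\in F_p}\|\bar{\mathbf x}-\mathbf v\|^2 . \tag{2}
$$

The values of a spline on the grid do not control its size. On an equispaced grid, for example, the quadratic spline equal to $(-1)^j(t-t_j)(t_{j+1}-t)$ on $[t_j,t_{j+1}]$ vanishes at every $t_j$, and so do its multiples. However, very large splines can always be avoided by moving the knots.

**Theorem 1** *Let $s\in\mathcal S_{r,p}$ satisfy $\|\mathbf s\|_\infty\le1$, and let $0<\varepsilon\le1$. There is an $\tilde s\in\mathcal S_{r,p}$ such that*

$$
\|\tilde{\mathbf s}-\mathbf s\|_\infty\le\varepsilon\qquad\text{and}\qquad|\tilde s|\le(N/\varepsilon)^C .
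$$

The exponent does not depend on $m$ or $p$, and no knot is added. Some growth as $\varepsilon\to0$ is necessary. On a fine grid, $(t-1/2)_+^2$ is a limit of cubic splines with two knots but agrees with none of them, because $(t-1/2)^2$ is not a combination of two cubes $(t-\tau)^3$.

For computation we use B-splines. Given $0<\tau_1<\dots<\tau_p<1$, put $\tau_i=0$ for $i\le0$ and $\tau_i=1$ for $i>p$. Let $B(\boldsymbol\tau)$ be the $m\times(r+p)$ matrix of B-spline values, so that $\mathbf s=B(\boldsymbol\tau)\mathbf c$. We need three standard facts (de Boor, 1978). The B-splines are non-negative and sum to one. For any knots, $\|\mathbf c\|_\infty\le C\sup_{[0,1]}|s(t)|$. On $[\tau_i,\tau_{i+1}]$, the spline depends only on the $3r-2$ numbers

$$
\mathbf z_i=(\tau_{i-r+2},\dots,\tau_{i+r-1};\,c_{i+1},\dots,c_{i+r}).
$$

Hence $\|\mathbf y-B(\boldsymbol\tau)\mathbf c\|^2=\sum_{i=0}^p\rho_i(\mathbf z_i)$, where $\rho_i$ sums the squared residuals in $[\tau_i,\tau_{i+1})$, the last interval being closed. Given a finite list of rational candidates for each knot and each coefficient, the following algorithm finds the best combination.

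1. *Initialisation.* List the possible values of each $\mathbf z_i$, discarding those whose free knots are not strictly increasing or violate a prescribed spacing. Set $E_0=\rho_0$.

2. *Forward pass.* For $i=1,\dots,p$, compute
$$E_i(\mathbf z_i)=\rho_i(\mathbf z_i)+\min E_{i-1}(\mathbf z_{i-1}),$$
where the minimum is over the $\mathbf z_{i-1}$ that agree with $\mathbf z_i$ in their common entries.

3. *Backward pass.* Minimise $E_p$ and retrace the minimising choices.

With lists of length at most $Q$, this takes $O(m^2Q^{3r})$ arithmetic operations, on rationals of polynomial length. Theorem 1 allows short lists.

**Theorem 2** *Given a rational $\mathbf y\in\mathbb R^m$, $p\le m$ and $0<\varepsilon\le1$, one can compute an $s\in\mathcal S_{r,p}$ with*

$$
\|\mathbf y-\mathbf s\|^2\le\min_{\mathbf v\in F_p}\|\mathbf y-\mathbf v\|^2+\varepsilon\|\mathbf y\|^2
$$

*in time polynomial in $N$, $1/\varepsilon$ and the bit length of $\mathbf y$.*

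### 2.2 Estimation of the variance components

Gervini (2006) estimates each component by maximising $\boldsymbol\phi^\top V\boldsymbol\phi$ over normalised splines orthogonal to the earlier components, where $V$ is the sample covariance matrix. This criterion is not a sum of local terms. In his model, however, the covariance is a matrix of rank $q$ plus $\sigma^2I_m$. The criterion then depends mainly on $q$ inner products, which the forward pass can accumulate.

**Theorem 3** *Fix $q$ and $h$. Let $V$ be a rational positive semidefinite matrix with eigenvalues $\xi_1\ge\dots\ge\xi_m$, where $m>q$, and let orthonormal leading eigenvectors $\boldsymbol\psi_1,\dots,\boldsymbol\psi_q$ be available to any required accuracy. Let $\mathbf w_1,\dots,\mathbf w_h$ be rational vectors of norm at most one. Suppose that $\boldsymbol\phi_*$ maximises $\boldsymbol\phi^\top V\boldsymbol\phi$ among the unit vectors of $F_p$ orthogonal to all the $\mathbf w_j$. Let $d\le1$ be its distance from the span of the $\boldsymbol\psi_l$.*

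*Then, for $0<\varepsilon\le1$, one can compute an $s\in\mathcal S_{r,p}$ such that $\boldsymbol\phi=\mathbf s/\|\mathbf s\|$ satisfies*

$$
\max_j|\mathbf w_j^\top\boldsymbol\phi|\le\varepsilon,\qquad
\boldsymbol\phi^\top V\boldsymbol\phi\ge\boldsymbol\phi_*^\top V\boldsymbol\phi_*-(\xi_{q+1}-\xi_m)d^2-\varepsilon\xi_1 ,
$$

*in time polynomial in $N$, $1/\varepsilon$ and the bit length of the input.*

The factor $\xi_{q+1}-\xi_m$ vanishes for a covariance of the model form. It therefore tends to zero when $V$ estimates such a covariance consistently in operator norm.

## 3 Noisy data and inference

A nearly minimal sum of squares does not imply closeness to $\hat{\boldsymbol\mu}$, because very different knot vectors may fit almost equally well. Measurement error makes such near ties unlikely. Assume that

$$
x_{ij}=X_i(t_j)+e_{ij}, \tag{3}
$$

where the errors $e_{ij}$ are independent of each other and of the curves, and have densities bounded by $D$. The curves may be dependent and need not be smooth. Given $0<\alpha<1$, the algorithms are supplied with an integer

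$$
H\ge\max\{N,\ n,\ D,\ 1/\alpha,\ \mathrm E\|\bar{\mathbf x}\|\},
$$

and they read as many digits of $\bar{\mathbf x}$ as they need.

**Theorem 4** *Under (3), for any $p\le m$, each of the following holds with probability at least $1-\alpha$.*

1. *(Unrestricted knots.) The minimiser (2) is unique, and*
$$
\|\bar{\mathbf x}-\mathbf v\|^2-\|\bar{\mathbf x}-\hat{\boldsymbol\mu}\|^2\ge H^{-C}\|\mathbf v-\hat{\boldsymbol\mu}\|^2\quad\text{for all }\mathbf v\in F_p. \tag{4}
$$
*For every $0<\varepsilon\le1$, an $s\in\mathcal S_{r,p}$ with $\|\mathbf s-\hat{\boldsymbol\mu}\|\le\varepsilon$ is computed in time $(H/\varepsilon)^C$.*

2. *(Separated knots.) Let $\delta\le1/(p+1)$ be a multiple of $1/N$ such that every open subinterval of $[0,1]$ of length $\delta/4$ contains at least $r$ grid points. Subject to $\tau_i-\tau_{i-1}\ge\delta$ for $i=1,\dots,p+1$, the criterion $\|\bar{\mathbf x}-B(\boldsymbol\tau)\mathbf c\|^2$ has a unique global minimiser $(\hat{\mathbf c},\hat{\boldsymbol\tau})$. For every $b\ge1$, all its coordinates are computed to within $2^{-b}$ in time $(Hb)^C$.*

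3. *(Knots at grid points.) Restrict the knots to $t_{j_1},\dots,t_{j_k}$, where $k\le p$ and $j_i-j_{i-1}\ge r$ for $i=1,\dots,k+1$, with $j_0=0$ and $j_{k+1}=m\ge r$. A globally optimal set of knots is found exactly in time $H^C$.*

The constraint in part 2 is the one under which Gervini (2006) develops his asymptotics. Part 3 answers, for noisy data, the question of Shen, Han and Han (2020) for splines of maximal smoothness.

Take $\alpha=\varepsilon=1/n$ and $b=\lceil\log_2n\rceil$. The computed estimators then differ from the global ones by at most $1/n$, except with probability $1/n$. Limit distributions at the scale $n^{-1/2}$ therefore carry over whenever they hold for the global estimator. If $N$, $D$ and $\mathrm E\|\bar{\mathbf x}\|$ grow polynomially in $n$, so does the computing time, for any sequence $p\le m$.

Theorem 4 is a smoothed analysis in the sense of Spielman and Teng (2004), with the perturbation supplied by the statistical model. Inequality (4) is a continuous counterpart of the isolation lemmas of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006). It quantifies the classical fact that almost every point has a unique nearest point in a closed set. The refinement used for part 2 follows the scaling idea of Hochbaum and Shanthikumar (1990).

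## A Appendix: Proofs

### A.1 Bounding the coefficients

The main step is to show that a polynomial piece of moderate norm can be created among any $5r^2$ consecutive grid intervals, without adding knots. These pieces divide the problem into problems of bounded dimension, where quantifier elimination gives polynomial bounds. We begin with a standard form of Rolle's theorem.

**Lemma 1** *Let $f$ be continuous and piecewise polynomial on $[x,x']$. Suppose that it vanishes at $z\ge0$ points of $(x,x')$ and is not identically zero between any two consecutive ones. Then $f'$ has at least $z-1$ sign changes. If also $ff'>0$ at $x$ and $ff'<0$ at $x'$, then $f'$ has at least $z+1$ sign changes.*

**Proof:** The derivative takes both signs between consecutive zeros. Under the end conditions it also takes both signs before the first zero and after the last. If $f$ has no zero at all, the end conditions give $f'(x)f'(x')<0$. ■

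A continuous function with $z$ sign changes has $z$ zeros of this kind, so the lemma can be iterated.

Call the interval between adjacent grid points a *cell*. If a spline $s$ is monotone on none of $\nu$ consecutive cells, then $s'$ has at least $\nu$ sign changes there. So $s^{(r-1)}$ has at least $\nu-r+2$, and

$$
s\text{ has at least }\nu-r+2\text{ knots in the interior of the union of these cells.} \tag{5}
$$

A *window* is a sequence of consecutive grid points $u_0<\dots<u_l$. A spline *on the window* is an expression (1) with all its knots in $[u_0,u_l]$. Its *pieces* are the polynomials

$$
P_i=P_0+\sum_{h\le i}a_h(t-\tau_h)^{r-1},\qquad i=0,\dots,k,
$$

and its *trace* is the vector

$$
T(s)=\bigl(P_0,\ s(u_0),\dots,s(u_l),\ P_k\bigr).
$$

The trace is linear in $s$ and determines $s$ at every grid point, inside or outside the window. The traces of the truncated powers lie in a space of dimension at most $l+r$. By eliminating linear dependences, we can thus reduce the number of knots to at most $l+r$ without changing the trace.

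**Lemma 2** *Fix a window with $L=5r^2$ cells. There is a $K<\infty$ with the following property. For every spline $s$ on the window with $\max_j|s(u_j)|\le1$, and every $\eta>0$, there is a spline $\tilde s$ on the window that has no more knots than $s$, satisfies $\|T(\tilde s)-T(s)\|<\eta$, and has a piece of norm at most $K$.*

**Proof:** Suppose that every $K=1,2,\dots$ has a counterexample $(s_K,\eta_K)$. We may take $\eta_K\le1$. All objects below depend on $K$, and $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ with the window fixed.

*Step 1: the knots are dense.* Among the splines with trace in the open ball of radius $\eta_K$ about $T(s_K)$, choose one, $s^\circ$, with the fewest knots. Let their number be $k\le L+r$. Choose $\eta>0$ so that the closed ball of radius $\eta$ about $T(s^\circ)$ lies in that open ball. Call $s$ *admissible* if it has $k$ knots and $\|T(s)-T(s^\circ)\|\le\eta$.

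By the minimality of $k$, an admissible spline has distinct knots and non-zero $a_i$. It satisfies $|s(u_j)|\le2$, and all its pieces have norm greater than $K$. For large $K$ it is monotone on no cell. Otherwise it would be bounded by 2 on that cell, so one piece would be bounded by 2 on an interval occupying at least $1/(k+1)$ of the cell. That piece would have norm $O(1)$. Hence (5) applies to every run of cells in the window.

Put $\ell=2r^2$ and $i_0=\ell+2r$. Each of $(u_0,u_{L-\ell})$ and $(u_\ell,u_L)$ contains at least $L-\ell-r+2\ge i_0$ knots. As $k\le L+r$, at most $\ell+2r-2$ knots lie in $[u_0,u_\ell]$. Thus every admissible spline has

$$
u_\ell<\tau_{i_0}<u_{L-\ell}.
$$

*Step 2: a dual spline.* We try to remove the knot $\tau_{i_0}$. For $0<\omega\le1$, minimise

$$
\Phi_\omega(s)=|a_{i_0}|+\omega|s|+\Lambda\|T(s)-T(s^\circ)\|^2,\qquad\Lambda=2|s^\circ|/\eta^2,
$$

over $P_0$, $a_1,\dots,a_k$ and $u_0\le\tau_1\le\dots\le\tau_k\le u_L$. A minimiser $s$ exists by coercivity. It is admissible because $\Phi_\omega(s^\circ)\le2|s^\circ|$. Moreover,

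$$
\omega|s|\le\min\Phi_\omega-\inf\Phi_0\to0\qquad\text{as }\omega\downarrow0 .
$$

We may therefore fix $\omega\le1/K$ and a minimiser $s$ with $\omega|s|\le1$.

For $\tau\in[u_0,u_L]$, define

$$
g(\tau)=-2\Lambda\{T(s)-T(s^\circ)\}^\top T\bigl((\cdot-\tau)_+^{r-1}\bigr).
$$

This is a spline of order $r$ in $\tau$, with simple knots at the *grid points*. It is continuously differentiable because $r\ge3$. The $a_i$ are non-zero and the $\tau_i$ are distinct, so stationarity in these variables gives

$$
|g(\tau_i)|=\omega\ \ (i\ne i_0),\qquad|g(\tau_{i_0})|=1+\omega,\qquad g'(\tau_i)=0\ \ (u_0<\tau_i<u_L). \tag{6}
$$

*Step 3: $g$ is small on a cell on each side.* We claim that $|g|\le\omega$ throughout some cell $I_-$ among the first $\ell$.

The interval $(u_0,u_\ell)$ contains $\kappa\ge\ell-r+2$ knots of $s$, none of which is $\tau_{i_0}$. Consider the gaps between consecutive ones. If $g$ is constant on a gap, then $|g|=\omega$ on a whole cell, and the claim holds.

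Otherwise, call a gap *high* if $|g|$ exceeds $\omega$ somewhere in it. Let there be $e$ high gaps. The derivative $g'$ vanishes at the $\kappa$ knots and at a maximiser of $|g|$ in each high gap, and $g$ is not constant between consecutive points of this list. By Lemma 1, $g^{(r-1)}$ has at least $\kappa+e-r+2$ sign changes in $(u_0,u_\ell)$. It is constant on each cell, so it has at most $\ell-1$. Hence $e\le2r-5$.

By (5) with $\nu=r-1$, an open interval without knots of $s$ meets at most $r$ open cells. The high gaps and the two end intervals therefore meet at most $r(2r-3)<\ell$ open cells. Any remaining cell serves as $I_-$. In the same way, $|g|\le\omega$ on a cell $I_+$ among the last $\ell$.

Let $I$ be the smallest interval containing $I_-$ and $I_+$. Divide $g$ by $\max_I|g|$, which exceeds one by (6). We still have $|g|\le\omega$ on $I_\pm$ and at every knot except $\tau_{i_0}$. Pass to a subsequence along which $I_\pm$ are fixed and the polynomial representing $g$ on each cell of $I$ converges. The limit $g_*$ is a non-zero spline of class $C^{r-2}$ that vanishes on $I_\pm$.

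*Step 4: a bounded bilinear form.* Away from knots and grid points, put

$$
W(t)=\sum_{h=0}^{r-1}(-1)^hs^{(r-1-h)}(t)\,g^{(h)}(t).
$$

Its derivative telescopes to $s^{(r)}g+(-1)^{r-1}sg^{(r)}=0$, so $W$ is piecewise constant. Only the terms $h=0$ and $h=r-1$ can jump.

The first jumps by $(r-1)!\,a_ig(\tau_i)$ at $\tau_i$. Over $i\neq i_0$, these jumps have total magnitude $O(\omega|s|)=O(1)$. The second jumps by $O(1)$ at each grid point inside $I$, because $|s(u_j)|\le2$ and $|g|\le1$ on $I$. On $I_\pm$ we have $W=O(\omega|s|)=O(1)$. Every point of $I$ other than $\tau_{i_0}$ can be reached from $I_-$ or $I_+$ without crossing $\tau_{i_0}$. Therefore

$$
W=O(1)\quad\text{on }I. \tag{7}
$$

*Step 5: two incompatible counts.* Let $[u,u']\subset I$ be a maximal run of cells on none of which $g_*$ vanishes identically, and let it have $\nu$ cells. On its first cell $g_*=\gamma(t-u)^{r-1}$, and on its last $g_*=\gamma'(t-u')^{r-1}$, with $\gamma\gamma'\neq0$. In particular $\nu\ge2$. Fix $x$ inside the first cell and $x'$ inside the last, avoiding the knots of every $s$ in the sequence. Let $k'$ be the number of knots of $s$ in $(x,x')$.

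For large $K$ and $1\le h\le r-2$, the product $g^{(h)}g^{(h+1)}$ is positive at $x$ and negative at $x'$. By (6), $g'$ vanishes at the $k'$ knots. Also, $g$ is not constant between two of them. If it were, we would have $|g|\le\omega$ on a whole cell of the run, which is impossible for large $K$. Applying the second part of Lemma 1 to $g',\dots,g^{(r-2)}$ shows that $g^{(r-1)}$ has at least $k'+r-2$ sign changes in $(x,x')$. It has at most $\nu-1$, so

$$
k'\le\nu-r+1. \tag{8}
$$

Now let $\bar s$ equal $s$ on $[x,x']$, continued to each side as a polynomial. It has $k'$ knots, and it is monotone on none of the inner cells of the run. We show that the same is true of the two end cells.

Let $P$ be the piece of $s$ at $x$. If $(s,g)$ is replaced by the pair of polynomials $(P,\gamma(t-u)^{r-1})$, the sum defining $W$ becomes constant in $t$ and can be evaluated at $u$. Since $g\to g_*$,

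$$
W(x)=(-1)^{r-1}(r-1)!\,\gamma P(u)+o(\|P\|).
$$

By (7) and $\|P\|>K$, it follows that $\bar s(u)=P(u)=o(\|P\|)$. At the other end of the first cell, $|\bar s|\le2$. But $\max_{[u,x]}|P|$ is at least a fixed positive multiple of $\|P\|$. So $\bar s$ is not monotone on the first cell when $K$ is large. The last cell is symmetric.

Applying (5) to $\bar s$ gives $k'\ge\nu-r+2$, which contradicts (8). ■

The next lemma is a standard way to turn finiteness into a polynomial bound.

**Lemma 3** *Let $\Pi(\mathbf z,K)$ be a fixed first-order formula over the ordered field of real numbers, with integer coefficients. There is a constant $C_\Pi$ with the following property. Suppose that the entries of $\mathbf z$ are fractions with numerators and denominators at most $Z\ge2$ in absolute value, and that $\Pi(\mathbf z,K)$ holds for all large $K$. Then it holds for all $K\ge Z^{C_\Pi}$.*

**Proof:** By the Tarski–Seidenberg theorem, $\Pi$ is equivalent to a Boolean combination of sign conditions on finitely many integer polynomials in $(\mathbf z,K)$; see Basu, Pollack and Roy (2006). Substitute $\mathbf z$ and clear denominators. This gives polynomials in $K$ whose integer coefficients are bounded by a fixed power of $Z$. By Cauchy's root bound, each has constant sign beyond another fixed power of $Z$. ■

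**Proof of Theorem 1:** We use Lemma 3 twice. First, it suffices to state Lemma 2 for splines with at most $L+r$ knots. Its conclusion is then a first-order formula in $(u_0,\dots,u_L,K)$ that depends only on $r$. So $K=N^C$ works for every window with $L$ cells.

Second, take a window with at most $2L$ cells. Let $T'$ be the trace, possibly with one or both end polynomials omitted. For every integer $M\ge1$ there is an $R$ such that:

(∗) *every spline $f$ on the window with $\|T'(f)\|\le1$ admits a spline $\tilde f$ on the window with no more knots, $|\tilde f|\le R$ and $\|T'(\tilde f)-T'(f)\|\le1/M$.*

Indeed, we need only consider $k\le2L+r$ knots. For each $k$, the attainable vectors $T'(f)$ in the unit ball contain a finite $1/M$-net, and $R$ need only exceed the sizes of the finitely many splines representing these nets. Statement (∗) is one of finitely many first-order formulas in the window, $M$ and $R$. Lemma 3 gives $R=(NM)^C$.

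Now let $s$ be as in the theorem. Divide the grid into $w\ge0$ consecutive windows of $L$ cells and a remainder of fewer than $L$ cells. Assign each knot to the leftmost part containing it. The terms assigned to a window, together with the preceding piece, form a spline on that window which agrees there with $s$. Apply Lemma 2 to it, and substitute the new truncated powers for the old ones in $s$.

Each substitution leaves $s$ unchanged to the left of its window. It changes $s$ by $O(\eta)$ at the grid points of the window, and changes all later pieces by $O(\eta)$ in norm. For small $\eta$, the substitutions together change $\mathbf s$ by at most $\varepsilon/2$. Call the result $s$ again, and let it have $k\le p$ knots. It has pieces $P_{l_1},\dots,P_{l_w}$ of norm at most $N^C$, one from each window, with $l_1\le\dots\le l_w$.

Put $l_0=0$, $l_{w+1}=k$ and

$$
f_h=P_{l_h}+\sum_{l_h<i\le l_{h+1}}a_i(t-\tau_i)_+^{r-1},\qquad\text{so that}\qquad s=\sum_{h=0}^wf_h-\sum_{h=1}^wP_{l_h}. \tag{9}
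$$

Each $f_h$ is a spline on a window with at most $2L$ cells. We take the window of $f_0$ to start at 0, and that of $f_w$ to end at 1. Let $T'$ omit the left polynomial for $h=0$ and the right polynomial for $h=w$. Then $T'(f_h)$ still determines $f_h$ on the whole grid.

At each $t$, the value $f_h(t)$ is either $s(t)$ or the value of one of $P_{l_1},\dots,P_{l_w}$. Hence $\|T'(f_h)\|\le N^C$. Rescale $f_h$ and apply (∗) with $M=\lceil N^C/\varepsilon\rceil$, for a large enough $C$. This yields $\tilde f_h$ with no more knots and size at most $(N/\varepsilon)^C$, differing from $f_h$ by at most $\varepsilon/(2m)$ on the grid. Substituting the $\tilde f_h$ in (9) gives $\tilde s$. ■

### A.2 The approximation algorithms

**Proof of Theorem 2:** Given $0<\varepsilon'\le1$, let $Q=\lceil(N/\varepsilon')^C\rceil>p$. Call $B(\boldsymbol\tau)\mathbf c$ a *lattice spline* if its $p$ knots are distinct multiples of $1/Q$ in $(0,1)$ and its coefficients are multiples of $1/Q$ in $[-Q,Q]$. For large enough $C$, every $\mathbf v\in F_p$ with $\|\mathbf v\|\le1$ is within $\varepsilon'$ of a lattice spline.

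To see this, use Theorem 1 to find $\tilde s$ of polynomial size with $\|\tilde{\mathbf s}-\mathbf v\|\le\varepsilon'/2$. Rounding its knots in (1) changes each value by at most $(r-1)|\tilde s|/Q$. Merge equal knots, absorb those at the end points, and add unused knots until there are $p$. The B-spline coefficients are at most $C|\tilde s|$ in absolute value. Rounding them changes each value by at most $1/Q$, which proves the claim.

We may suppose $\mathbf y\ne\mathbf 0$, and rescale so that $1/2\le\|\mathbf y\|\le1$. A nearest point $\mathbf v$ in the cone $F_p$ satisfies $\|\mathbf v\|\le1$ and $\|\mathbf y-\mathbf v\|\le1$. The best lattice spline therefore exceeds the minimum by at most $3\varepsilon'$. The algorithm of Section 2.1 finds it. Take $\varepsilon'=\varepsilon/12$. ■

**Proof of Theorem 3:** Use the same lattice splines, and rational approximations of the $\boldsymbol\psi_l$ to within $\varepsilon'$. Each of the $q+h+1$ quantities $\boldsymbol\psi_l^\top\mathbf s$, $\mathbf w_j^\top\mathbf s$ and $\|\mathbf s\|^2$ is a sum of $p+1$ terms, the $i$th depending only on $\mathbf z_i$. Round these terms to multiples of $\varepsilon'/(p+1)$, and adjoin the running sums to $\mathbf z_i$. There are polynomially many extended states. In the forward pass, keep one partial spline for each reachable state.

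Some lattice spline is within $\varepsilon'$ of $\boldsymbol\phi_*$, and the final list contains a spline with the same rounded sums. All its $q+h+1$ quantities are within $O(\varepsilon')$ of those of $\boldsymbol\phi_*$. For every unit vector $\boldsymbol\phi$,

$$
\boldsymbol\phi^\top V\boldsymbol\phi=\xi_m+\sum_{l\le q}(\xi_l-\xi_m)(\boldsymbol\psi_l^\top\boldsymbol\phi)^2+\Delta(\boldsymbol\phi),
$$

where $\Delta(\boldsymbol\phi)\ge0$ and $\Delta(\boldsymbol\phi_*)\le(\xi_{q+1}-\xi_m)d^2$. If $\varepsilon'$ is a small enough multiple of $\varepsilon$, this listed spline satisfies both conclusions. Among the non-zero listed splines that satisfy the first, return one with the largest Rayleigh quotient. ■

### A.3 Noisy data

Write $\mathbf y=\bar{\mathbf x}$. Given the curves, its coordinates are independent, with densities at most $nD\le H^2$. Put $R=4H^2$, so that $\mathrm P(\|\mathbf y\|>R)\le\alpha/4$. The points of a set nearest to $\mathbf y$ are those that maximise

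$$
J_{\mathbf y}(\mathbf v)=\mathbf y^\top\mathbf v-\tfrac12\|\mathbf v\|^2.
$$

All the sets below are semialgebraic, and hence measurable.

**Lemma 4** *Let $F\subset\mathbb R^m$ be a closed semialgebraic cone. With probability at least $1-\alpha/2$, we have $\|\mathbf y\|\le R$, the nearest point $\hat{\boldsymbol\mu}$ of $F$ is unique, and (4) holds on $F$.*

**Proof:** Fix $j$ and all coordinates except $y_j=u$, and suppose that the fixed coordinates have norm at most $R$. The function $\Psi(u)=\max_FJ_{\mathbf y}$ is convex. Let $\chi$ be its right derivative. The $j$th coordinate of any maximiser is a subgradient, and maximisers have norm at most $\|\mathbf y\|$. Thus $|\chi(u)|\le R+|u|$.

Put $M=120mRH^3$. Call $u\in[-R,R]$ *bad* if $|\chi(u')-\chi(u)|>M|u'-u|$ for some $u'$. Such a $u'$ lies in $[-2R,2R]$, since otherwise

$$
|\chi(u')-\chi(u)|\le4R+|u'-u|\le5|u'-u|.
$$

On $[-2R,2R]$, the monotone function $\chi$ increases by at most $6R$. Any disjoint family of the intervals between $u$ and $u'$ therefore has total length at most $6R/M$. By Vitali's covering lemma, the bad set has measure at most $30R/M$. The probability that $\|\mathbf y\|\le R$ and some coordinate is bad is at most $30mRH^2/M\le\alpha/4$.

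If $u$ is not bad, then for all $\mathbf v\in F$ and all real $z$,

$$
J_{\mathbf y}(\mathbf v)+zv_j\le\Psi(u+z)\le\Psi(u)+z\chi(u+z)\le\Psi(u)+z\chi(u)+Mz^2 .
$$

Taking $z=\{v_j-\chi(u)\}/(2M)$ gives

$$
\Psi(u)-J_{\mathbf y}(\mathbf v)\ge\{v_j-\chi(u)\}^2/(4M).
$$

In particular, every maximiser has $j$th coordinate $\chi(u)$. Averaging over $j$ gives (4) with constant $1/(2mM)$. ■

In parts 2 and 3 of Theorem 4, each knot interval contains at least $r$ grid points. Lagrange interpolation on these points and the stability of B-splines give

$$
\|\mathbf c\|_\infty\le H^C\|B(\boldsymbol\tau)\mathbf c\| \tag{10}
$$

for every permitted $\boldsymbol\tau$ and every $\mathbf c$. The permitted fits thus form a closed cone, to which Lemma 4 applies. We also need to know that no optimal knot is nearly redundant.

**Lemma 5** *In the setting of part 2 or part 3 there is a $\zeta=H^{-C}$ such that the following event has probability at most $\alpha/2$: $\|\mathbf y\|\le R$, and some minimiser, written in the form (1), has $|a_i|\le\zeta$ for some $i$.*

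**Proof:** For $r\le j\le m-r$, let $\mathbf d_j^\top\mathbf v$ be the divided difference of $\mathbf v$ on $t_{j+1},\dots,t_{j+r}$ minus that on $t_{j-r+1},\dots,t_j$. Then $\|\mathbf d_j\|\le H^C$. If a permitted spline has $\tau_i\in[t_j,t_{j+1})$, these two groups of points lie in the knot intervals adjacent to $\tau_i$. Hence $\mathbf d_j^\top\mathbf s=a_i$.

Let $\mathcal B_j$ be the set of $\mathbf y$ for which some minimiser has a knot $\tau_i\in[t_j,t_{j+1})$ with $|a_i|\le\zeta$. Suppose that $\mathbf y$ and $\mathbf y'=\mathbf y+u\mathbf d_j$ both lie in $\mathcal B_j$, with $u>0$ and corresponding fits $\mathbf v$ and $\mathbf v'$. Let $\mathbf f$ be the grid vector of $(t-\tau_i)_+^{r-1}$, for the knot belonging to $\mathbf v$.

Adding any multiple of $\mathbf f$ to $\mathbf v$ gives a permitted fit, so $(\mathbf y-\mathbf v)^\top\mathbf f=0$. Also $\mathbf d_j^\top\mathbf f=1$ and $\|\mathbf f\|^2\le m$. Therefore

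$$
J_{\mathbf y}(\mathbf v)-u\zeta+\frac{u^2}{2m}\le J_{\mathbf y'}\Bigl(\mathbf v+\frac um\mathbf f\Bigr)\le J_{\mathbf y'}(\mathbf v')\le J_{\mathbf y}(\mathbf v)+u\zeta ,
$$

and $u\le4m\zeta$. Every line parallel to $\mathbf d_j$ thus meets $\mathcal B_j$ in a set of length at most $4m\zeta\|\mathbf d_j\|$.

Condition on the curves and on all but the $2r$ coordinates involved in $\mathbf d_j$. Fubini's theorem gives

$$
\mathrm P(\mathbf y\in\mathcal B_j,\ \|\mathbf y\|\le R)\le H^{4r}(2R)^{2r-1}\,4m\zeta\|\mathbf d_j\| .
$$

Sum over $j$, and take $C$ large enough. ■

**Proof of Theorem 4:** *Part 1.* Apply Lemma 4 to $F_p$. Then apply Theorem 2, with accuracy $(\varepsilon/H)^C$, to $\mathbf y$ truncated to $C\log(H/\varepsilon)$ bits. By (4), the output is within $\varepsilon$ of $\hat{\boldsymbol\mu}$.

For the other parts, work on the event that the conclusions of Lemma 4 hold for the restricted cone and the event of Lemma 5 does not occur. It has probability at least $1-\alpha$. Let $\hat s$ be a minimiser, with fit $\hat{\boldsymbol\mu}$.

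*Part 2.* Write $\boldsymbol\theta=(\mathbf c,\boldsymbol\tau)$ and $G(\boldsymbol\theta)=\|\mathbf y-B(\boldsymbol\tau)\mathbf c\|^2$. On the convex set of permitted knots, $B(\boldsymbol\tau)$ and its first derivatives are bounded and Lipschitz with constant $H^C$. This follows from the expression of B-splines as divided differences of truncated powers. Distinct knots are at least $1/N$ apart, only the fixed knots 0 and 1 are repeated, and $x_+^{r-1}$ has a Lipschitz derivative on $[-1,1]$.

We first show that every permitted spline with $e=\|\mathbf s-\hat{\boldsymbol\mu}\|\le H^{-C}$ satisfies

$$
\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|_\infty\le H^Ce. \tag{11}
$$

The interval $(\hat\tau_i-\delta/2,\hat\tau_i+\delta/2)$ contains at most one knot of $s$. Among its four open quarters, choose one on each side of $\hat\tau_i$ that contains no knot of $s$. Each contains $r$ grid points, so the pieces of $s$ and $\hat s$ on it differ in norm by at most $H^Ce$. The difference between these two pieces of $s$ is therefore within $H^Ce$ of $\hat a_i(t-\hat\tau_i)^{r-1}$.

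Since $|\hat a_i|>\zeta$, this difference is not zero. It must equal $a(t-\tau)^{r-1}$ for a knot $\tau$ of $s$ in the interval. Comparing the two leading coefficients gives

$$
|\hat a_i|\,|\tau-\hat\tau_i|\le|a\tau-\hat a_i\hat\tau_i|+|a-\hat a_i|\le H^Ce .
$$

The $p$ intervals are disjoint, so $\tau=\tau_i$, and (11) follows for the knots. For the coefficients, apply (10) to

$$
B(\boldsymbol\tau)(\mathbf c-\hat{\mathbf c})=\mathbf s-\hat{\boldsymbol\mu}+\{B(\hat{\boldsymbol\tau})-B(\boldsymbol\tau)\}\hat{\mathbf c},
$$

noting that $\|\hat{\mathbf c}\|_\infty\le H^C$. Taking $e=0$ in (11) proves uniqueness.

Next let $\eta=2^{-h}/N$ for an integer $h\ge0$. Round each coordinate of $\hat{\boldsymbol\theta}$ down to a multiple of $\eta$, and call the result $\boldsymbol\theta^\eta$. Because $\delta$ is a multiple of $\eta$, all the spacing constraints are preserved, and those that were equalities remain equalities. Small moves from $\hat{\boldsymbol\theta}$ in both directions $\pm(\boldsymbol\theta^\eta-\hat{\boldsymbol\theta})$ are therefore permitted. The derivative of $G$ in this direction vanishes, so

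$$
G(\boldsymbol\theta^\eta)-G(\hat{\boldsymbol\theta})\le H^C\eta^2 .
$$

Together with (4) and (11), this gives an integer $A=H^C\ge N$ such that, for $\eta\le1/A$ and every permitted $\boldsymbol\theta$,

$$
G(\boldsymbol\theta)\le G(\boldsymbol\theta^\eta)+\eta^2\quad\Longrightarrow\quad\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|_\infty\le A\eta. \tag{12}
$$

Start with the largest such $\eta$. Run the algorithm of Section 2.1 with the spacing constraint, using all multiples of $\eta$ in $(0,1)$ for the knots and in $[-H^C,H^C]$ for the coefficients. In this and each later run, truncate $\mathbf y$ so that $G$ changes by at most $\eta^2/2$ on the candidates. The candidates include $\boldsymbol\theta^\eta$, so (12) applies to the output.

Now halve $\eta$, and list for each coordinate the multiples of the new $\eta$ within $(2A+1)\eta$ of its current value. These lists have length at most $4A+3$, and they again include $\boldsymbol\theta^\eta$. So (12) applies to the next output. After $b$ halvings the error is at most $2^{-b}$. Each run takes time $(Hb)^C$.

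*Part 3.* For each $k\le p$, run the algorithm with the permitted grid knots and with coefficients that are multiples of $\eta$ in $[-H^C,H^C]$. Truncate $\mathbf y$ as before, and let $s$ be the best output. By (10) and (4), $\|\mathbf s-\hat{\boldsymbol\mu}\|^2\le H^C\eta$.

Consider the divided differences on $t_l,\dots,t_{l+r}$, for $1\le l\le m-r$. Those of $(t-t_j)_+^{r-1}$ are positive multiples of B-spline values at $t_j$. They are non-zero exactly on the run $l=j-r+1,\dots,j-1$. There they are at least $H^{-C}$, being rationals with denominators at most $H^C$. The runs belonging to distinct knots of a permitted spline are separated by at least one index.

Since $|\hat a_i|>\zeta$, the divided differences of $\hat{\boldsymbol\mu}$ have magnitude at least $H^{-C}$ throughout the run of each optimal knot. For a small enough $\eta=H^{-C}$, those of $\mathbf s$ are non-zero there too. But $r-1$ consecutive non-zero divided differences of $\mathbf s$ must form the run of one of its own knots. So the knots of $s$ include those of $\hat s$, and linear least squares with the knots of $s$ gives exactly $\hat{\boldsymbol\mu}$. ■
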